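# Best attainable rates of convergence for the conditional extremes tail model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penultimate normings are intended to speed up convergence in the conditional extremes model of Heffernan and Tawn (2004). We determine how far this can go when the norming is arbitrary and the copula ranges over an infinite-dimensional class. We use Laplace margins and measure error on compact intervals where the limit law is continuous and strictly increasing. In terms of the return period $n$, the best attainable rates are

- $(\log n)^{-1}$ for elliptical copulas with Weibull-type generator and correlation $0<|\rho|<1$, on symmetric intervals;
- $(\log n)^{-2}$ for inverted max-stable copulas whose spectral measure has no atom at its lower endpoint;
- $n^{-2}$ for max-stable copulas.

These are the squares of the best rates for the Gaussian, inverted logistic and logistic copulas. The lower bounds need no second-order condition. The first two hold along a sequence of levels and have sharp constants. In particular, the bivariate Laplace distribution is optimal in its class, constant included.

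## 1 Introduction

The conditional approach of Heffernan and Tawn (2004) is widely used to extrapolate joint risks, because it covers both asymptotic dependence and asymptotic independence. Let $(X,Y)$ have standard Laplace margins and write $F_x(y)=\Pr(Y\le y\mid X=x)$. The approach rests on a limit

$$F_x\{a(x)+b(x)z\}\to H(z),\qquad x\to\infty,\tag{1.1}$$

which is treated as exact above a threshold. The speed of convergence in (1.1) is therefore of practical concern. It is usually reported in terms of the return period $n=1/\Pr(X>x)=2e^x$.

Lugrin, Davison and Tawn (2019) studied second-order choices of $a$ and $b$ for the Gaussian, inverted logistic and logistic copulas. They proposed a larger family of normings, to be used with a residual law that does not depend on $x$. Their analysis raises two questions. Could another norming do better? And is slow convergence a feature of these three examples, or is it forced by the elliptical, inverted max-stable and max-stable structures to which they belong?

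We answer both questions, for the error defined in Section 3 and under the assumptions of Section 4.

| Class | Example | Best rate for the example | Best rate in the class |
|---|---|---|---|
| Elliptical, Weibull-type, non-zero correlation | Gaussian | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |
| Inverted max-stable, no lower endpoint atom | Inverted logistic | $(\log n)^{-1}$ | $(\log n)^{-2}$ |
| Max-stable | Logistic | $n^{-1}$ | $n^{-2}$ |

The last column is the main contribution. Each class is indexed by a free function, so one might expect that successive error terms could be cancelled indefinitely. In fact the rate can be squared, and nothing faster is possible.

Section 2 reviews earlier work and Section 3 defines the error. Section 4 states the results, whose proofs are in the Appendix. Section 5 discusses their consequences and scope.

## 2 Existing results on rates

For univariate maxima both questions have classical answers. Hall (1979) proved that no norming improves on the rate $1/\log n$ for Gaussian maxima. Rootzén (1984) let the distribution vary. He showed that every exponential rate occurs, and that a faster rate forces an extreme value distribution. Converse results, which recover the tail from the rate, were given by Falk and Marohn (1993).

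For conditional extremes, Heffernan and Tawn (2004) reported the rates $O\{\log\log n/(\log n)^{1/2}\}$, $O(1/\log n)$ and $O(1/n)$ for the three examples. Lugrin, Davison and Tawn (2019) and Lugrin, Tawn and Davison (2021) derived sub-asymptotic corrections for particular copulas. Papastathopoulos and Tawn (2016) obtained Weibull and reversed Gumbel limits for broad classes of inverted max-stable copulas, with very slow rates in two Gumbel examples.

For elliptical vectors the Gaussian conditional limit is classical (Berman, 1992, Theorem 12.4.1). Abdous et al. (2008) bounded its error under a second-order condition, on the original margins and conditionally on an exceedance. Their bound has order $1/\log n$ in the usual Weibull-type examples, so it anticipates the order of our upper bound for the Laplace distribution. That distribution was proposed as a model for extremes by Opitz (2016).

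These conditional results are expansions or upper bounds. We know of no earlier lower bound that holds for all normings throughout any of the three classes.

## 3 Error of the best norming

A *window* is a compact interval $K$ of positive length such that $H$ is continuous and strictly increasing on a neighbourhood of $K$. Define

$$\Delta_K(x)=\inf_{a\in\mathbb R,\ b>0}\ \sup_{z\in K}\,|F_x(a+bz)-H(z)|.$$

The infimum is taken separately for each $x$. A lower bound for $\Delta_K$ thus applies to all norming functions, and also to the Kolmogorov and total variation distances.

When $H'$ is positive and continuous near $K$, the constants involve the seminorm

$$\|f\|_K=\min_{c_0,c_1}\ \sup_{z\in K}H'(z)\,|f(z)-c_0-c_1z|.$$

It measures the part of a distortion $f$ of the quantiles that location and scale cannot absorb, and it vanishes only for affine $f$. We state the results in terms of $x\sim\log n$ when convenient.

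## 4 Three classes of copulas

### 4.1 Elliptical distributions

Let $(V,V^*)$ have the spherical density $\exp\{-Q(r)\}$, where $r$ is the Euclidean norm. Put $W=\rho V+\bar\rho V^*$, with $\bar\rho=(1-\rho^2)^{1/2}$, and let $(X,Y)$ be $(V,W)$ transformed to Laplace margins.

We call the generator *Weibull-type* if $Q$ is continuously differentiable for large $r$ and $\lambda(r)=rQ'(r)$ is regularly varying with index $\theta\in(0,\infty)$. Then (1.1) holds with $H=\Phi$.

The Gaussian distribution has $\theta=2$. The bivariate Laplace distribution has $\theta=1$ and spherical density $\mathcal K_0(r)/(2\pi)$, where $\mathcal K_0$ is the modified Bessel function.

**Theorem 4.1.** *Let the generator be Weibull-type, $0<|\rho|<1$, $H=\Phi$ and $K=[-k,k]$.*

*(i) We have*
$$\limsup_{x\to\infty}x^{1/2}\Delta_K(x)\ge\frac{|\theta-1|\,\bar\rho}{2|\rho|\,\theta^{1/2}}\,\|z^2\|_K .$$
*For the Gaussian copula the limit exists and equality holds.*

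*(ii) For every such generator and correlation,*
$$\limsup_{x\to\infty}x\,\Delta_K(x)\ge\tfrac18\|z^3\|_K .$$
*For the bivariate Laplace distribution the limit exists and equality holds.*

For $k\ge2.1$, the constants are $\|z^2\|_K\approx0.22$ and $\|z^3\|_K/8\approx0.032$.

Replacing $H$ by a normal law whose mean and variance depend on $x$ is only a change of norming. Part (i) therefore shows that the rate $O(\log\log n/\log n)$, stated for such a law at the end of Appendix A.1 of Lugrin, Davison and Tawn (2019), cannot hold locally uniformly in $z$.

### 4.2 Inverted max-stable distributions

Bivariate max-stable copulas have the form

$$C(e^{-s},e^{-st})=\exp\{-s-s\,g(t)\},\qquad s,t>0,$$

where $g$ is *admissible*, meaning that it is convex and $(t-1)_+\le g(t)\le t$. Writing $g'$ for the right derivative, set

$$m(t)=1+g(t)-tg'(t),\qquad \alpha=\max\{t:g(t)=0\}.$$

The function $m$ is non-increasing with values in $[0,1]$. The logistic model with parameter $\gamma\in(0,1)$ has $g(t)=(1+t^p)^{1/p}-1$, where $p=1/\gamma$.

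In this subsection $(X,Y)$ has survival copula $C$. We assume that $g'(\alpha)=0$, which says that the spectral measure has no atom at the lower endpoint of its support. Some such assumption is needed, since the class contains independence, for which (1.1) is exact.

**Theorem 4.2.** *Suppose that $g'(\alpha)=0$ and that (1.1) holds with a proper non-degenerate $H$. Then, for every window $K$,*
$$\limsup_{x\to\infty}x^2\Delta_K(x)>0 .$$
*More precisely, one of the following cases occurs, up to an affine change of $z$.*

*(i) $H(z)=1-\exp(-z^p)$ with $p>1$, and $\alpha=0$. Then*
$$\limsup_{x\to\infty}x^2\Delta_K(x)\ge\frac{(p-1)^2}{2p}\min_{c}\|z^{p+1}-cz^{2p+1}\|_K>0 .$$

*(ii) $H(z)=1-\exp(-z^p)$ with $p>1$, and $\alpha>0$. Put $\beta=1-1/p$. Then $\limsup x^{2\beta}\Delta_K(x)>0$ and, with $b$ as in (1.1),*
$$\limsup_{x\to\infty}b(x)^2\Delta_K(x)\ge\frac{\alpha^2}{2}\min_c\|pz^{p-1}-(p-1)z^{-1}-cz^{2p-1}\|_K>0 .$$

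*(iii) $H(z)=1-e^{-z}$. Then $\limsup(\log x)^{c}\Delta_K(x)=\infty$ for every $c>1$.*

*(iv) $H(z)=1-\exp(-e^z)$. Then $\limsup(\log x)\Delta_K(x)>0$.*

*For every $p>1$, $\alpha\in[0,1)$ and $K$, the displayed bound in (i) or (ii) is attained as a limit by some copula with $b(x)=x^{1-1/p}$. For the inverted logistic copula, $x\Delta_K(x)\to\frac12(1-\gamma)\|z^{p+1}\|_K$.*

An explicit exchangeable, absolutely continuous copula with the optimal rate is given by

$$g(t)=\frac{t^p}{2p-1}\quad(t\le1),\qquad g(t)=t-1+\frac{t^{1-p}}{2p-1}\quad(t>1).\tag{4.1}$$

Take $a=-\log2$ and $b=\{(2p-1)/(\log n+p-1)\}^{1/p}\log n$. Substitution in (A.9) below gives, locally uniformly in $z>0$,

$$-\log\{1-F_x(a+bz)\}=z^p+\frac{(p-1)^2z^{2p}}{2(\log n)^2}+O\{(\log n)^{-3}\}.$$

### 4.3 Max-stable distributions

Now let $(X,Y)$ have copula $C$. Then (1.1) holds at continuity points with $a(x)=x$, $b(x)=1$ and $H(z)=m(e^{-z})$, where $H$ may have mass at $-\infty$. A window exists whenever the spectral measure has a positive density on some interval.

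**Theorem 4.3.** *(i) For every max-stable copula and every window $K$,*
$$\liminf_{x\to\infty}n^2\Delta_K(x)>0 .$$

*(ii) For every $c>1$ there is an admissible $g$ with $g(t)=t-1$ for $t\ge c$ and*
$$t^2(c-t)\,g''(t)=2g(t)m(t),\qquad 0<t<c.\tag{4.2}$$
*Its copula is absolutely continuous, and $H$ is continuous with support $[-\log c,\infty)$. Uniformly on every window,*
$$F_x\{x+(c-1)/(2n)+z\}=H(z)+O(n^{-2}).$$

*(iii) For the logistic copula, $\Delta_K(x)$ has exact order $1/n$.*

Thus the absence of a useful penultimate norming for the logistic copula, found by Lugrin, Davison and Tawn (2019), does not extend to all max-stable copulas.

## 5 Consequences for penultimate models

For the three standard examples, no enlargement of the family of normings can improve on the third column of the table in Section 1. For other copulas a small correction can square the rate, as (4.1) and (4.2) show. The error nevertheless remains logarithmic in $n$, along a sequence of levels, throughout both asymptotically independent classes. To do better one must change something other than the norming, such as the margins or the shape of the residual law at finite levels.

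Our results concern the distance to the limit law on Laplace margins, and do not address such changes or estimation error. Attainment is proved on windows, not uniformly on the real line. Elliptical copulas with $\rho=0$, or with other types of generator, are not covered.

## A Appendix

We write $J\Subset K$ if $J$ is a compact interval of positive length in the interior of $K$. For fixed continuous $f$, the seminorm $\|f\|_J$ is continuous in the endpoints of $J$. So are the minima in Theorem 4.2, because the minimising coefficients stay bounded. It therefore suffices to prove the lower bounds with $\|\cdot\|_J$ in place of $\|\cdot\|_K$, and then let $J$ increase to $K$.

### A.1 Two lemmas

**Lemma A.1.** *Let $K$ be a window and $J\Subset K$. Suppose that $x_i\to\infty$ and that $G_i(z)=F_{x_i}(a_i+b_iz)\to H(z)$ near $K$.*

*(a) For any positive $\delta_i\to0$ there are affine maps $L_i$, tending to the identity, with $\sup_J|G_i-H\circ L_i|\le\Delta_K(x_i)+\delta_i$.*

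*(b) Suppose that $H'$ is positive and continuous near $K$, and put $N_i=H^{-1}\circ G_i$. Then $\|N_i\|_J\le\{1+o(1)\}\Delta_K(x_i)$. If moreover $N_i=\text{affine}+\epsilon_if+o(\epsilon_i)$ uniformly near $K$, with $f$ continuous and $0<\epsilon_i\to0$, then $\Delta_K(x_i)/\epsilon_i\to\|f\|_K$.*

*Proof.* By monotonicity the convergence is uniform near $K$, so $\Delta_K(x_i)\to0$. Choose increasing affine maps $L_i$ with $\sup_K|G_i\circ L_i^{-1}-H|\le\Delta_K(x_i)+\delta_i$. For $z\in K$ and small $c>0$, eventually
$$G_i(z-c)<G_i(L_i^{-1}z)<G_i(z+c).$$
Hence $L_i$ tends to the identity, and eventually $L_iJ\subset K$. This proves (a).

For any affine $L_i$ tending to the identity, the mean value theorem gives
$$G_i-H\circ L_i=\{1+o(1)\}H'\cdot(N_i-L_i)$$
uniformly near $K$. With (a), this yields the first claim in (b). Now take for $L_i$ the best affine approximation to $N_i$ on a slightly larger interval $J'\Supset K$. It tends to the identity because $N_i$ does, so $\Delta_K(x_i)\le\{1+o(1)\}\|N_i\|_{J'}$. Letting $J$ and $J'$ tend to $K$ gives the second claim. ∎

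The next lemma is a version of the summation argument used for slow variation with remainder (Goldie and Smith, 1987).

**Lemma A.2.** *Let $R$ be continuous and regularly varying at $0$ with index $1$, and let $J\Subset(0,\infty)$. Let $\epsilon(\sigma)$ be the uniform distance on $J$ from $z\mapsto R(\sigma z)/R(\sigma)$ to the affine functions.*

*(a) If $\epsilon(\sigma)=O(|\log\sigma|^{-c})$ with $c>1$, then $R(\tau)\sim u\tau$ for some $u\in(0,\infty)$.*

*(b) If $\epsilon(\sigma)=O(\sigma^\nu)$ with $\nu>0$, then $R(\tau)=u\tau+O(\tau^{1+\nu})$.*

*Proof.* Take $\sigma_i=\mu^i$, with $\mu<1$ so close to $1$ that consecutive intervals $\sigma_iJ$ overlap in a fixed proportion of their length. Let $u_i\tau+w_i$ be the best uniform affine approximation to $R$ on $\sigma_iJ$. Regular variation gives $u_i\sim R(\sigma_i)/\sigma_i$ and $w_i\to0$. Put $\epsilon_i=\epsilon(\sigma_i)+\epsilon(\sigma_{i+1})$. Comparison on the overlap gives
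$$u_{i+1}/u_i=1+O(\epsilon_i),\qquad w_{i+1}-w_i=O\{R(\sigma_i)\epsilon_i\}.$$
In (a), $\sum\epsilon_i<\infty$, so $u_i\to u\in(0,\infty)$. In (b), summing the tails gives $u_i-u=O(\sigma_i^\nu)$ and $w_i=O(\sigma_i^{1+\nu})$. The intervals cover all small $\tau>0$, and both claims follow. ∎

### A.2 Proof of Theorem 4.1

By symmetry we may take $\rho>0$. Our assumptions give no second-order expansion at a single level, so we shall average over a block of levels.

**First-order estimates.** Write $X=T(V)$ and $Y=T(W)$, where $T(v)=-\log\{2\Pr(V>v)\}$ for $v>0$. Put $\sigma(v)=v/\lambda(v)^{1/2}$. For large $v$ and all $r\ge v$ we have $\lambda(r)\ge\lambda(v)/2$, so

$$e^{Q(v)-Q(r)}\le(r/v)^{-\lambda(v)/2}.\tag{A.1}$$

Substitute $r^2=v^2+\sigma(v)^2z^2$. By (A.1) and dominated convergence, the density of $V$ satisfies $f(v)\sim(2\pi)^{1/2}\sigma(v)e^{-Q(v)}$. The substitution $r=v\{1+y/\lambda(v)\}$ similarly gives $\Pr(V>v)\sim vf(v)/\lambda(v)$. Hence
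$$T'(v)\sim\lambda(v)/v,\qquad T(v)\sim\lambda(v)/\theta .$$

**Blocks.** Let $v_0\to\infty$ and put
$$x=T(v_0),\qquad\sigma=\sigma(v_0),\qquad s=\bar\rho\sigma,\qquad v_1=(1+\delta)v_0 .$$
Choose $\delta\to0$ so slowly that $x^{-1/2}=o(\delta)$ and, uniformly in $c\in[1/2,2]$,

$$\frac{\lambda(cv_0)}{\lambda(v_0)}=c^\theta+o(\delta),\qquad\frac{T'(c\rho v_0)}{T'(\rho v_0)}=c^{\theta-1}+o(\delta).\tag{A.2}$$

This is possible by the uniform convergence theorem for regular variation. Note that $s/v_0\sim\bar\rho(\theta x)^{-1/2}=o(\delta)$.

Let $P_v$ and $p_v$ be the distribution function and density of $V^*/\sigma$ given $V=v$. Define
$$M_v=\Phi^{-1}\circ P_v,\qquad\Theta_v(z)=\frac{T(\rho v+sz)-T(\rho v)}{sT'(\rho v_0)} .$$
The function $M_v$ is odd. Uniformly for $|v/v_0-1|\le3\delta$, both $M_v$ and $\Theta_v$ tend locally uniformly to the identity. Moreover,
$$F_{T(v)}\{T(\rho v)+sT'(\rho v_0)\Theta_v(z)\}=\Phi\{M_v(z)\},$$
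which proves (1.1) with $H=\Phi$.

Fix $J=[-j,j]\Subset K$ and write $\varphi=\Phi'$. Lemma A.1(b), applied on an interval between $J$ and $K$, gives

$$M_v=A_v+C_v\Theta_v+e_v\ \text{ on }J,\qquad C_v\to1,\qquad\sup_J\varphi|e_v|\le\{1+o(1)\}\Delta_K\{T(v)\}.\tag{A.3}$$

This is uniform in $v$, since the lemma applies along arbitrary sequences. Also $T(v)\sim x$ uniformly.

Let $\bar\Theta$ be the average of $\Theta_v$ over $v\in[v_0,v_1]$. Direct integration gives

$$\bar\Theta'(z)=\bar\Theta'(0)+\frac{s}{\rho\delta v_0}\{\Theta_{v_1}(z)-\Theta_{v_0}(z)\}.\tag{A.4}$$

**Lower bound in (i).** By (A.2), $\Theta_{v_1}(z)-\Theta_{v_0}(z)=(\theta-1)\delta z+o(\delta)$. The even part of $\bar\Theta$ is therefore
$$\frac{(\theta-1)\bar\rho}{2\rho(\theta x)^{1/2}}\,z^2+o(x^{-1/2}).$$
Since $M_v$ is odd, (A.3) shows that the even part of $\Theta_v$ has seminorm at most $\{1+o(1)\}\Delta_K\{T(v)\}$ on $J$. Averaging over $v$, and using convexity of the seminorm, proves the bound.

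**Lower bound in (ii).** By (i) we may assume that $\theta=1$ and that $C_*=\limsup x\Delta_K(x)<\infty$.

*Step 1: the marginal transformation contributes nothing on average.* Taking even parts in (A.3), and using $\Theta_v(0)=0$, gives $\Theta_v(h)+\Theta_v(-h)=O(1/x)$ for $h\in J$. With $v'=v+sz/\rho$,
$$\Theta_v(z+h)+\Theta_v(z-h)-2\Theta_v(z)=\Theta_{v'}(h)+\Theta_{v'}(-h).$$
So all second differences of $\Theta_v$ on $J$ are $O(1/x)$ when $|v/v_0-1|\le2\delta$.

A continuous function whose second differences are bounded by $c$ lies within $c$ of its chord. To see this, centre a second difference at a point of largest deviation and let it reach the nearer endpoint. Consequently, on $J$,

$$\Theta_v(z)=d_vz+O(1/x),\qquad M_v(z)=B_vz+O(1/x),\tag{A.5}$$

where $d_v=\Theta_v(j)/j$ and $B_v=M_v(j)/j\to1$.

Since $s/(\delta v_0)\to0$, (A.4) and (A.5) show that the odd part of $\bar\Theta$ is linear up to $o(1/x)$. Take odd parts in (A.3), note that $\|(C_v-1)\Theta_v^{\rm odd}\|_J=o(1/x)$, and average. The average $\bar M$ of $M_v$ over $[v_0,v_1]$ then satisfies

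$$\|\bar M\|_J\le\{C_*+o(1)\}/x.\tag{A.6}$$

It remains to show that $\bar M(z)=\text{linear}-z^3/(8x)+o(1/x)$ on $J$.

*Step 2: linearisation.* Put
$$u=\frac{v^2-v_0^2}{2\sigma^2},\qquad q(u)=Q\{(v_0^2+2\sigma^2u)^{1/2}\},$$
so that $p_v(z)\propto\exp\{-q(u+z^2/2)\}$. The block $[v_0,v_1]$ corresponds to $u\in[0,L]$, with $L\sim\delta x$. By (A.2), uniformly for $0\le y\le(\log x)^2$ and $0\le u\le3L$,

$$q'(y)=1+o(\delta),\qquad q'(L+y)=1-\delta+o(\delta),\qquad q'(u)=1+o(1).\tag{A.7}$$

Let $\varphi_v(z)=B_v\varphi(B_vz)$ and $E_v(z)=P_v(z)-\Phi(B_vz)$. Define $h_v$ by $p_v(z)=\varphi_v(z)\exp h_v(z^2/2)$. For a constant $c_v$,
$$h_v(y)=c_v+B_v^2y-q(u+y).$$

We use Landau's inequality: on an interval of fixed length,
$$\sup|f'|^2\le\text{const}\cdot\sup|f|\,\big(\sup|f|+\sup|f''|\big).$$
On $J$ we have $E_v=O(1/x)$ by (A.5), and $E_v''=o(1)$ by (A.7). So $(E_v')^2=o(1/x)$ and
$$h_v(z^2/2)=E_v'(z)/\varphi_v(z)+o(1/x),\qquad z\in J .$$
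Integration by parts shows that
$$I_v(y)=\int_0^yh_v(y')\,dy',\qquad S_v(z)=\int_0^zh_v(w^2/2)\,dw$$
are $O(1/x)$ for $0\le y\le j^2/2$ and $0\le z\le j$.

Thus a fixed primitive of $q$ is within $O(1/x)$ of a quadratic polynomial on each interval $[u,u+j^2/2]$ with $v\in[v_0,(1+2\delta)v_0]$. The polynomials for two half-overlapping intervals differ by $O(1/x)$ on the overlap, and hence by $O\{(1+y)^2/x\}$ at distance $y$. Adding $O(1+y)$ such differences gives
$$I_v(y)=O\{(1+y)^3/x\},\qquad v\in[v_0,v_1],\quad0\le y\le(\log x)^2 .$$
On this range $I_v''=B_v^2-q'(u+y)=o(1)$, so Landau's inequality gives $h_v(y)^2=o\{(1+y)^3/x\}$. Integrating $dS_v(w)=w^{-1}d\{I_v(w^2/2)\}$ by parts over $[j,z]$ gives $S_v(z)=O\{(1+z)^6/x\}$ for $z\le\log x$.

Therefore, uniformly for $0\le z\le\log x$,

$$\begin{aligned}E_v(z)&=\int_0^z\varphi_v(w)h_v(w^2/2)\,dw+o(1/x)\\&=\int_0^z\varphi(w)h_v(w^2/2)\,dw+o(1/x).\end{aligned}\tag{A.8}$$

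The first equality uses the bound on $h_v^2$. The second follows by integrating $\int(\varphi_v-\varphi)\,dS_v$ by parts.

*Step 3: the average kurtosis.* Let $\bar h$ and $\bar E$ be the averages of $h_v$ and $E_v$ over $u\in[0,L]$. By (A.7), uniformly for $y\le(\log x)^2$,
$$\bar h''(y)=\frac{q'(y)-q'(L+y)}{L}=\frac{1+o(1)}{x}.$$
Hence $\bar h(y)=c_1+c_2y+y^2/(2x)+o(y^2/x)$. The bound on $I_v$ forces $c_1,c_2=O(1/x)$. Averaging (A.8) now gives
$$\bar E(z)=c_3\{\Phi(z)-\tfrac12\}-\varphi(z)\Big(c_4z+\frac{z^3}{8x}\Big)+o(1/x),\qquad 0\le z\le\log x,$$
with $c_3,c_4=O(1/x)$.

By (A.1), $p_v$ has mass $o(1/x)$ beyond $\log x$, and so does $\varphi_v$. Thus $\bar E(\log x)=o(1/x)$, which gives $c_3=o(1/x)$.

Finally, $M_v(z)=B_vz+E_v(z)/\varphi(z)+o(1/x)$ on $J$. The averaging weights in $u$ and in $v$ differ by a factor $1+o(1)$, which changes the average of $E_v=O(1/x)$ by $o(1/x)$. So $\bar M(z)=\text{linear}-z^3/(8x)+o(1/x)$, and (A.6) gives $C_*\ge\|z^3\|_J/8$.

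**Equality.** For the Gaussian copula, $M_v(z)=z$, $T'(v)\sim v$, $T''(v)\to1$ and $v_0\sim(2x)^{1/2}$. Hence
$$\Theta_{v_0}^{-1}(z)=z-\frac{\bar\rho\,z^2}{2\rho(2x)^{1/2}}+o(x^{-1/2}),$$
and Lemma A.1(b) applies.

For the Laplace distribution, $V$ already has a standard Laplace law, so $Y=\rho X+\bar\rho V^*$. Given $X=x$, the density of $V^*/x^{1/2}$ is
$$\pi^{-1}x^{1/2}e^x\mathcal K_0\{(x^2+xz^2)^{1/2}\}=\varphi(z)\Big\{1+\frac{z^4-2z^2-1}{8x}+O(x^{-2})\Big\}$$
locally uniformly, because $\mathcal K_0(r)=\{\pi/(2r)\}^{1/2}e^{-r}\{1-1/(8r)+O(r^{-2})\}$. Integrating from $0$ gives the distribution function $\Phi(z)-\varphi(z)(z^3+z)/(8x)+O(x^{-2})$. Lemma A.1(b) completes the proof. ∎

### A.3 Proof of Theorem 4.2

Add $\log2$ to both variables, so that $x=\log n$. This changes none of the assertions. For $x>\log2$ and $xt>\log2$, differentiation of the joint survival function gives

$$1-F_x(xt)=m(t)e^{-xg(t)}.\tag{A.9}$$

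**The possible limits.** Since $g'(\alpha)=0$, we have $m(t)\to1$ as $t\downarrow\alpha$, and $g(t)=o(t)$ as $t\downarrow0$. Hence $F_x(\log2)\to0$, and $1-F_x(xt)-e^{-xg(t)}\to0$ uniformly in $t\ge0$.

The limits of $F_x$ are therefore those of minima from the distribution $1-e^{-g}$, which has the finite lower endpoint $\alpha$. The classical description of domains of attraction (Resnick, 1987, Chapters 0–1) leaves two possibilities.

- $H(z)=1-\exp(-z^p)$, and $G(\tau)=g(\alpha+\tau)$ is regularly varying at $0$ with index $p$. Convexity forces $p\ge1$.
- $H(z)=1-\exp(-e^z)$, and $xg(t_x+\sigma_xz)\to e^z$. Here $t_x=g^{-1}(1/x)$, and $\sigma_x=t_x-t_{ex}$ is slowly varying.

In the first case, define $\sigma$ by $xG(\sigma)=1$, and put
$$R=G^{1/p},\qquad R_x(z)=R(\sigma z)/R(\sigma),\qquad\Gamma_x=R_x^p .$$
Then $b(x)\sim x\sigma$, which is regularly varying with index $1-1/p$. Since $\Gamma_x$ is convex and tends to $z^p$, we have $R_x(z)\to z$ and $R_x'(z)\to1$ locally uniformly on $(0,\infty)$. Set $N_x(z)=H^{-1}\{F_x(\alpha x+x\sigma z)\}$. By (A.9),

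$$N_x^p=\Gamma_x-\log(1-q_x),\qquad q_x=v_x\Gamma_x'-\frac{\Gamma_x}{x},\qquad v_x(z)=\frac{\alpha}{x\sigma}+\frac zx.\tag{A.10}$$

**Cases (i) and (ii): expansion.** Define $\eta$, $\nu$ and $\psi$ by
$$\begin{array}{llll}\alpha=0:&\eta=1/x,&\nu=2p,&\psi(z)=\dfrac{(p-1)^2}{2p}\{z^{p+1}-(1-1/p)z\};\\[2mm]\alpha>0:&\eta=\alpha/(x\sigma),&\nu=2p-2,&\psi(z)=\tfrac12\{pz^{p-1}-(p-1)z^{-1}\}.\end{array}$$
In both cases $\eta\to0$, and $v_x$ has exact order $\eta$ on compact subsets of $(0,\infty)$. The ratio $q_x/\eta$ tends to $(p-1)z^p$ and to $pz^{p-1}$, respectively. Taylor expansion of (A.10) gives
$$N_x=R_x+\frac{R_xq_x}{p\Gamma_x}+\frac{R_xq_x^2}{2p\Gamma_x^2}\Big(\Gamma_x-1+\frac1p\Big)+O(\eta^3).$$
With $\kappa=1-1/(px)$, this reads

$$N_x=\kappa R_x+v_xR_x'+\eta^2\psi+o(\eta^2).\tag{A.11}$$

**Removing the derivative.** Take $J\Subset J_1\Subset K$. The operator $f\mapsto\kappa f+v_xf'$ preserves affine functions and tends to the identity on them. So the best affine approximation to $N_x$ on $J_1$ is the image of a bounded affine function $\ell_x$. The Lipschitz function $f=R_x-\ell_x$ then satisfies
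$$\kappa f+v_xf'=r,\qquad r=e-\eta^2\psi+o(\eta^2),\qquad\sup_{J_1}H'|e|=\|N_x\|_{J_1}.$$
Solving from the left endpoint $z_0$ of $J_1$ gives
$$f(z)=f(z_0)\exp\Big(-\int_{z_0}^z\frac\kappa{v_x}\Big)+\int_{z_0}^z\frac{r(w)}{v_x(w)}\exp\Big(-\int_w^z\frac\kappa{v_x}\Big)dw .$$
For $z\in J$ the first term is $o(\eta^2)$. The kernel in the second term has mass $1+o(1)$, of which only $o(\eta^2)$ lies outside $[z-\eta^{1/2},z]$. Continuity of $\psi$ and $H'$, together with Lemma A.1(b), gives

$$\|R_x+\eta^2\psi\|_J\le\{1+o(1)\}\Delta_K(x)+o(\eta^2).\tag{A.12}$$

**Comparing levels.** If $\Delta_K(x)$ is not $O(x^{-c})$ for any $c>0$, the upper limits in (i) and (ii) are infinite. Otherwise (A.12) and Lemma A.2(a) give $R(\tau)\sim u\tau$. Then $b(x)\sim x^{1-1/p}/u$, and $\eta^2$ is asymptotic to a positive multiple of $\sigma^\nu$. In particular, the first assertion of (ii) follows from the second.

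Suppose that $C_*=\limsup\Delta_K(x)/\eta^2$ is finite. By (A.12) and Lemma A.2(b), $R(\tau)=u\tau+O(\tau^{1+\nu})$. So there is a single bounded continuous function $\omega$ such that, on $J$,
$$\eta^{-2}R_x(z)=\text{linear}+z^{1+\nu}\omega(\log\sigma+\log z)+o(1).$$
Insert this in (A.12) and average over $\log\sigma\in[-2S,-S]$. The average of $\omega(\log\sigma+\log z)$ is a constant plus $O(1/S)$, uniformly on $J$. Convexity of the seminorm yields, as $S\to\infty$,
$$\min_c\|\psi-cz^{1+\nu}\|_J\le C_*.$$
This gives the two displayed bounds. They are positive because distinct powers of $z$ are linearly independent on every interval.

**Attainment.** For real $d$, let $g=0$ on $[0,\alpha]$ and $g(\alpha+\tau)=(\tau+d\tau^{1+\nu})^p$ for $0\le\tau\le\tau_0$. For small $\tau_0$ this is convex with slope below $1$, and $\alpha+\tau_0<1$. Continue it along its tangent and take the maximum with $t-1$. The result is admissible.

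By (A.11), $N_x=\text{affine}+\eta^2(\psi+c'dz^{1+\nu})+o(\eta^2)$, with $c'=1$ if $\alpha=0$ and $c'=\alpha^{-2}$ otherwise. Choose $d$ to attain the minimum and apply Lemma A.1(b).

For the inverted logistic copula,
$$R(\tau)=p^{-1/p}\tau\Big\{1-\frac{p-1}{2p^2}\tau^p+O(\tau^{2p})\Big\},\qquad\sigma^p\sim p/x .$$
Then (A.11) gives $N_x=\text{affine}-(p-1)z^{p+1}/(2px)+o(1/x)$, and Lemma A.1(b) gives the stated limit.

**Case (iii).** Here $N_x(z)=xG(\sigma z)-\log m(\alpha+\sigma z)$. Let $x'=(1+\delta)x$, with associated scale $\sigma'\sim\sigma/(1+\delta)$. Then
$$N_{x'}(\sigma z/\sigma')-N_x(z)=\delta R_x(z).$$
For $J\Subset K$ and small fixed $\delta>0$, it follows that $\|R_x\|_J=O\{\Delta_K(x)+\Delta_K(x')\}$. Suppose that $\Delta_K(x)=O\{(\log x)^{-c}\}$ with $c>1$. Since $|\log\sigma|\sim\log x$, Lemma A.2(a) gives $g'(\alpha)>0$, a contradiction.

**Case (iv).** By convexity, $x\sigma_xg'(t_x+\sigma_xz)\to e^z$. Hence $1-m(t_x+\sigma_xz)=O\{1/(x\sigma_x)\}=O(x^{-1/2})$ locally uniformly, and
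$$H^{-1}\{F_x(xt_x+x\sigma_xz)\}=\log x+\log g(t_x+\sigma_xz)+O(x^{-1/2}).$$

Suppose that $\Delta_K(x)=o(1/\log x)$. Take $J\Subset K$ and $x_i=e^{\delta i}$, with $\delta>0$ small. On $t_{x_i}+\sigma_{x_i}J$, the function $\log g$ is within $o(1/i)$ of an affine function with slope $u_i\sim1/\sigma_{x_i}$. Since $t_{x_i}-t_{x_{i+1}}\sim\delta\sigma_{x_i}$, consecutive intervals overlap in a fixed proportion of their length. So $u_{i+1}/u_i=1+o(1/i)$, and $\sigma_{x_i}=i^{o(1)}$. Then $\sum(t_{x_i}-t_{x_{i+1}})$ diverges, contradicting $t_x\ge0$.

The first assertion of the theorem follows from the four cases. ∎

### A.4 Proof of Theorem 4.3

Let $F_L$ be the Laplace distribution function and put $\varepsilon=-\log F_L(x)\sim1/n$. Define $w$ by $-\log F_L(y)=\varepsilon e^w$. We evaluate $g$ and $m$ at $t=e^w$, use dots for derivatives in $w$, and put $\Lambda(w)=-\log m(e^w)$. At continuity points,
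$$-\log F_x(y)=\Lambda(w)+\varepsilon g,\qquad-\log H(z)=\Lambda(-z).$$
For $y>0$ we have $e^{-y}/2=1-\exp(-\varepsilon e^w)$. Locally uniformly in $w$, together with derivatives,

$$-y-\log(2\varepsilon)=w-\frac{\varepsilon e^w}2+\frac{\varepsilon^2e^{2w}}{24}+O(\varepsilon^4).\tag{A.13}$$

Suppose that $\Delta_K(x)=o(\varepsilon^j)$ along a sequence, where $j\in\{1,2\}$. By Lemma A.1(a), uniformly on an interval $J\Subset-K$,

$$\Lambda\{w+D_\varepsilon(w)\}=\Lambda(w)+\varepsilon g+o(\varepsilon^j),\tag{A.14}$$

where, for some $A_\varepsilon,B_\varepsilon\to0$,
$$D_\varepsilon(w)=A_\varepsilon+B_\varepsilon w+(1+B_\varepsilon)\Big\{-\frac{\varepsilon e^w}2+\frac{\varepsilon^2e^{2w}}{24}+O(\varepsilon^4)\Big\}.$$
Near $J$, $\Lambda$ is continuous and strictly increasing. Also $g>0$ there, because $m<1$.

**First order.** Put $s_\varepsilon=\varepsilon+|A_\varepsilon|+|B_\varepsilon|$. Along a subsequence, $\varepsilon/s_\varepsilon\to\kappa$ and $D_\varepsilon/s_\varepsilon\to P_0$, a non-zero linear combination of $1$, $w$ and $e^w$.

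Let $\Psi_\varepsilon(w)=w+D_\varepsilon(w)$, and let $\chi$ be smooth with $\dot\chi$ supported inside $J$. A change of variables and integration by parts give
$$\frac1{s_\varepsilon}\int\dot\chi\,(\Lambda\circ\Psi_\varepsilon-\Lambda)\,dw=\int\frac{\chi-\chi\circ\Psi_\varepsilon^{-1}}{s_\varepsilon}\,d\Lambda\to\int\dot\chi P_0\,d\Lambda .$$
So (A.14) implies $P_0\,d\Lambda=\kappa g\,dw$. As $P_0$ has finitely many zeros and $\Lambda$ is strictly increasing, $\kappa>0$.

After shrinking $J$ to avoid these zeros, we obtain

$$D_\varepsilon/\varepsilon\to P=A+Bw-e^w/2,\qquad\dot\Lambda=g/P.\tag{A.15}$$

Together with $\dot g=1+g-e^{-\Lambda}$, this is an analytic system of differential equations. Hence $g$ and $\Lambda$ are analytic on $J$, and $\dot\Lambda>0$.

**Proof of (iii).** For the logistic copula, $g/\dot\Lambda$ is positive and analytic on the whole real line. It cannot agree on an interval with $P$, which is negative for large $w$. So $\liminf n\Delta_K(x)>0$. The bound $\Delta_K(x)=O(1/n)$ follows from (A.13) and the smoothness of $\Lambda$.

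**Proof of (i).** Suppose that (A.14) holds with $j=2$. Applying $\Lambda^{-1}$ and using (A.15) gives
$$D_\varepsilon=\varepsilon P-\tfrac12\varepsilon^2P^2\ddot\Lambda/\dot\Lambda+o(\varepsilon^2).$$
Compare this with the definition of $D_\varepsilon$. For some constants $A_2$ and $B_2$,
$$-\tfrac12P^2\ddot\Lambda/\dot\Lambda=S,\qquad S=A_2+B_2w-\frac{Be^w}2+\frac{e^{2w}}{24}.$$
Since $\ddot\Lambda/\dot\Lambda=\dot g/g-\dot P/P$, we have on $J$

$$\dot g=Ug,\qquad U=\frac{\dot P}{P}-\frac{2S}{P^2}.\tag{A.16}$$

The function $U$ is rational in $(w,e^w)$, and $U\to1-1/3=2/3$ as $w\to+\infty$.

Next, $m=1+g-\dot g=1+g(1-U)$. Differentiating gives $\dot m=g\{U(1-U)-\dot U\}$, while (A.15) gives $\dot m=-mg/P$. Hence
$$m=P\{\dot U-U(1-U)\},\qquad g=\frac{m-1}{1-U}.$$
Thus $g$ agrees on $J$ with a non-zero rational function of $(w,e^w)$. By analytic continuation, this rational function satisfies (A.16) for all large $w$.

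A non-zero polynomial in $(w,e^w)$ has a dominant term $cw^ie^{lw}$, so its logarithmic derivative tends to the integer $l$. The logarithmic derivative of a ratio of two such polynomials therefore also tends to an integer. This contradicts $U\to2/3$.

**Proof of (ii).** We return to the variable $t$. Fix $0<t_0<1<t_1<c$ and $\mu\in[0,1]$. On $[t_0,t_1]$ solve

$$\Big(\frac gt\Big)'=\frac{1-m}{t^2},\qquad m'=-\frac{2gm}{t(c-t)},\qquad g(t_0)=0,\quad m(t_0)=\mu.\tag{A.17}$$

The region $g\ge0$, $0\le m\le1$ is invariant. So the solution exists on the whole interval and depends continuously on $\mu$. The first equation says that $m=1+g-tg'$, and the second is then (4.2).

For $\mu=1$ we get $g\equiv0$, and for $\mu=0$ we get $g=t/t_0-1>t-1$. Some $\mu$ therefore gives $g(t_1)=t_1-1$. For this solution,
$$g''=-m'/t\ge0,\qquad g'(t_0)=(1-\mu)/t_0\ge0,\qquad g'(t_1)=1-m(t_1)/t_1\le1 .$$
Extending it by $0$ to the left and by $t-1$ to the right gives an admissible function.

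Now let $t_0\downarrow0$ and $t_1\uparrow c$. Admissible functions are $1$-Lipschitz, and (4.2) bounds their second derivatives on compact subsets of $(0,c)$. A subsequence therefore converges to an admissible solution $g$ of (4.2) with $g(t)=t-1$ for $t\ge c$.

If $g$ vanished at a point of $(0,c)$, so would $g'$. Uniqueness would then give $g\equiv0$ on $(0,c)$, contradicting $g(c)=c-1$. Hence $g>0$.

The second equation in (A.17) is linear in $m$, its coefficient is not integrable at $c$, and $m(0+)=1$. So $m$ decreases smoothly and strictly from $1$ to $0$ on $(0,c)$, and vanishes beyond $c$. This proves the claims about $H$. It also shows that each $F_x$, and hence the copula, is absolutely continuous.

Finally, $-\log(2\varepsilon)=x-1/(2n)+O(n^{-2})$. For $y=x+(c-1)/(2n)+z$, (A.13) gives
$$-z=w+\varepsilon(c-e^w)/2+O(\varepsilon^2).$$
Since $\dot\Lambda=2g/(c-e^w)$, we obtain $\Lambda(-z)=\Lambda(w)+\varepsilon g+O(\varepsilon^2)$ on every window. This is the required approximation. ∎

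## References

Abdous, B., Fougères, A.-L., Ghoudi, K. and Soulier, P. (2008) Estimation of bivariate excess probabilities for elliptical models. *Bernoulli* **14**, 1065–1088.

Berman, S. M. (1992) *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.

Falk, M. and Marohn, F. (1993) Von Mises conditions revisited. *Annals of Probability* **21**, 1310–1328.

Goldie, C. M. and Smith, R. L. (1987) Slow variation with remainder: theory and applications. *Quarterly Journal of Mathematics* **38**, 45–71.

Hall, P. (1979) On the rate of convergence of normal extremes. *Journal of Applied Probability* **16**, 433–439.

Heffernan, J. E. and Tawn, J. A. (2004) A conditional approach for multivariate extreme values (with discussion). *Journal of the Royal Statistical Society B* **66**, 497–546.

Lugrin, T., Davison, A. C. and Tawn, J. A. (2019) Penultimate analysis of the conditional multivariate extremes tail model. arXiv:1902.06972.

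Lugrin, T., Tawn, J. A. and Davison, A. C. (2021) Sub-asymptotic motivation for new conditional multivariate extreme models. *Stat* **10**, e401.

Opitz, T. (2016) Modeling asymptotically independent spatial extremes based on Laplace random fields. *Spatial Statistics* **16**, 1–18.

Papastathopoulos, I. and Tawn, J. A. (2016) Conditioned limit laws for inverted max-stable processes. *Journal of Multivariate Analysis* **150**, 214–228.

Resnick, S. I. (1987) *Extreme Values, Regular Variation, and Point Processes*. Springer.

Rootzén, H. (1984) Attainable rates of convergence of maxima. *Statistics & Probability Letters* **2**, 219–221.
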